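# The Sharp Convergence Rate of Kahan's Automatic Step-Size Control for Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Shen, Xue and Zhang showed that the long and short Kahan gradient descent (KGD) step-sizes converge with rate $1-1/\kappa$ on strongly convex quadratics, and locally with an unspecified R-linear rate on general functions. Yang and Yuan have since identified $\varrho=(\kappa-1)/(\kappa+1)$ as the worst asymptotic factor of a fixed Barzilai–Borwein (BB) rule without line search. We prove the bound $O(\varrho^k)$ for nonquadratic functions whose Hessian is Dini continuous at the limit. It holds for arbitrary switching among the KGD and BB steps, for the adaptive KGD method with any line-search parameters, and at non-isolated minimizers satisfying an error bound. The constant and the radius of convergence are explicit, dimension-free and polynomial in the conditioning. The rate is attained for every objective with a positive definite, non-scalar Hessian at the minimizer, and the Dini condition cannot be weakened. We also show that the adaptive method as originally stated can stall at a non-stationary point, and we restore its global convergence for all continuously differentiable functions with a compact level set.

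## 1 Introduction

We study the iteration $x_{k+1}=x_k-\alpha_kg_k$ for the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuously differentiable, $G=\nabla f$ and $g_k=G(x_k)$. Norms are Euclidean. For a Hessian with spectrum in $[a,b]$, $0<a<b$, we write
$$\kappa=\frac ba,\qquad \varrho=\frac{\kappa-1}{\kappa+1}.$$

The two BB step-sizes [2] are well understood on strongly convex quadratics. Raydan [14] proved convergence, and Dai and Liao [7] proved R-linear convergence. Li and Sun [11] obtained the rate $1-1/\kappa$, together with an orbit of rate $\varrho$. Switching between rules is covered, with weaker rates, in [1,12]. For general functions, local R-linear convergence follows from a comparison with the quadratic model over a fixed number of steps [3,6]. Global convergence is usually enforced by a nonmonotone line search [8,15], whose standard rate estimate [4] deteriorates with the line-search parameters.

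Kahan [10] proposed step-sizes that also use function values. One of them equals the long BB step on quadratics [9]. Meng, Shen, Xue and Zhang [13] added a short KGD step and proved the rate $1-1/\kappa$ for both steps on quadratics. They combined these steps with Kahan's backtracking formula in a method called `KGDadp`. For $C^3$ functions, they stated its global convergence [13, Theorem 4.1], and proved local R-linear convergence of the iteration without backtracking near a nondegenerate minimizer [13, Theorem 4.2].

The strongest rate result we know is due to Yang and Yuan [17]. They treat one fixed BB rule without line search, also in Hilbert space. Suppose the gradient is strictly differentiable at a stationary point, with positive definite derivative. They prove a local bound $C_\gamma\gamma^k$ for each $\gamma>\varrho$, and show by examples in $\mathbb R^2$ that the factor $\varrho$ can occur. Their constants come from a compactness argument and are not explicit.

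Our contributions are as follows.

1. For the quadratic model with relative errors $\varepsilon_j$, we prove $\|g_k\|\le C\|g_0\|\prod_{j<k}(\varrho+C\varepsilon_j)$ with $C$ polynomial in $\kappa$. Switching and backtracking are allowed; see Theorem 3.1.
2. For general functions, we prove the local bound $O(\varrho^k)$ under a Dini condition, with explicit constant and radius. Without that condition the asymptotic factor is still at most $\varrho$. The Hessian may be singular; see Theorem 4.2.
3. We give a counterexample to [13, Theorem 4.1] for the short KGD step, and repair the method by a safeguard that is inactive near the solution. The method has rate $\varrho$ for all line-search parameters; see Proposition 4.1, Theorems 4.1 and 4.3, and Corollary 4.1.
4. We show that $\varrho$ is attained for each individual objective, and that the Dini condition is optimal; see Theorem 5.1 and Proposition 5.1.

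Section 2 recalls the step-sizes. Section 3 treats the perturbed quadratic model and Section 4 treats general objectives. Sharpness is proved in Section 5, and Section 6 concludes.

## 2 Kahan's step-sizes and KGD sequences

Fix $0<\eta<1/3$. For a point $x$ with $g=G(x)\ne0$ and for $\alpha>0$, put
$$x_+=x-\alpha g,\qquad s=x_+-x,\qquad y=G(x_+)-g,\qquad D=f(x_+)-f(x)-g^Ts .$$
The long and short KGD steps of [10,13] and the long and short BB steps for $x_+$ are
$$\mathcal K_1=\frac{\|s\|^2}{2D},\qquad \mathcal K_1^{\rm s}=\frac{2D}{\|y\|^2},\qquad {\rm BB1}=\frac{\|s\|^2}{s^Ty},\qquad {\rm BB2}=\frac{s^Ty}{\|y\|^2}.\tag{2.1}$$
Kahan's backtracking step is
$$\mathcal K_0(x,\alpha)=\alpha\Big(3+\frac{24\,[f(x_+)-f(x)]}{\alpha N}\Big)^{-1/2},\qquad N=\|g+G(x_+)\|^2+4\|g\|^2.\tag{2.2}$$
It is applied only when $\alpha$ violates the Armijo condition
$$f(x-\alpha g)\le f(x)-\eta\alpha\|g\|^2.\tag{2.3}$$
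In that case the bracket in (2.2) exceeds $3-6\eta>1$. Hence, as observed in [13, Lemma 4.1],
$$0<\mathcal K_0(x,\alpha)\le\alpha/\sqrt{3-6\eta}.\tag{2.4}$$
Substituting $N=8\|g\|^2-4s^Ty/\alpha+\|y\|^2$ and $f(x_+)-f(x)=D-\alpha\|g\|^2$ in the bracket gives
$$\mathcal K_0(x,\alpha)^2=\frac{\alpha^2N}{3\|y\|^2+12(2D-s^Ty)/\alpha}.\tag{2.5}$$

**Definition 2.1.** A *KGD sequence* is a sequence $x_{k+1}=x_k-\alpha_kg_k$ with $\alpha_0>0$ in which each $\alpha_k$, $k\ge1$, is obtained in two stages.

- (a) A *trial value* is chosen. It is one of the numbers (2.1) computed from $(x_{k-1},\alpha_{k-1})$, or a convex combination of them. The choice may depend on $k$.
- (b) The current value $\alpha$ is replaced by $\mathcal K_0(x_k,\alpha)$ finitely many times, possibly never. A replacement is permitted only if $\alpha$ violates (2.3) at $x_k$.

If some $g_k$ vanishes, the sequence stays constant from then on.

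The definition covers the pure KGD and BB iterations, as well as `KGDadp` with any memory.

## 3 Convergence for the perturbed quadratic model

In this section $H$ is symmetric with spectrum in $[a,b]$. For $g\ne0$ let
$$\sigma(g)=\frac{g^THg}{\|Hg\|^2},\qquad \ell(g)=\frac{\|g\|^2}{g^THg}.$$
By the Cauchy–Schwarz inequality,
$$1/b\le\sigma(g)\le\|g\|/\|Hg\|\le\ell(g)\le1/a.$$
Throughout the paper, $\Lambda=\kappa+1>2$ and $C=\Lambda^{361}$.

### 3.1 An estimate that tolerates errors

**Theorem 3.1.** *Let $g_0,g_1,\dots$ be a finite or infinite sequence of vectors, nonzero except possibly for the last. Suppose that $\alpha_0\in[1/b,1/a]$ and*
$$\min\{\sigma(g_{k-1}),\sigma(g_k)\}\le\alpha_k\le\ell(g_{k-1})\qquad(k\ge1),\tag{3.1}$$
$$\|g_{k+1}-(I-\alpha_kH)g_k\|\le\varepsilon_k\|g_k\|\qquad(k\ge0).\tag{3.2}$$
*Then, for all $k$,*
$$\|g_k\|\le C\|g_0\|\prod_{j<k}(\varrho+C\varepsilon_j).$$

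**Remark 3.1.** On a quadratic with Hessian $H$ we have $2D=s^Ty$. The long steps in (2.1) then equal $\ell(g)$, the short steps equal $\sigma(g)$, and (2.5) gives $\mathcal K_0\ge\sigma(g)$. Thus every KGD sequence satisfies (3.1), and $\|g_k\|\le C\varrho^{k-1}\|g_1\|$.

Backtracking does occur arbitrarily close to the minimizer. Take $H={\rm diag}(1,100)$, $g_0=t(1,0.01)^T$ and $\alpha_0=1/2$. For every $t\neq0$, the trial value at $x_1$ raises $f$ above $f(x_0)$, so a nonmonotone line search of any memory rejects it.

### 3.2 Proof of Theorem 3.1

The proof uses a norm whose weights move with the step-sizes. Inequality (3.3) below extends to the whole spectrum the balance between the two extreme eigenvalues used in [17, Lemma 3]. Controlling high spectral components by lower ones goes back to [7,14].

*Normalization.* Put $Z=(H-aI)/(b-a)$ and $\tau_k=(\alpha_k^{-1}-a)/(b-a)\in[0,1]$. Then
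$$T_k:=\varrho^{-1}(I-\alpha_kH)=m_k(Z),\qquad m_k(z)=\frac{\Lambda(\tau_k-z)}{1+(\kappa-1)\tau_k}.$$
The function $m_k$ is affine and decreasing, with
$$m_k(0)=1-\frac{d_k}\kappa,\qquad m_k(1)=-(1+d_k),\qquad d_k=\frac{\kappa(1-2\tau_k)}{1+(\kappa-1)\tau_k}\in[-1,\kappa].$$
In particular, $m_k\le2$ and $|m_k|\le\Lambda$ on $[0,1]$. Let $\xi(z)=z-(1-z)/\kappa$, which takes values in $[-1/\kappa,1]$. Convexity of $|m_k|$ gives
$$|m_k(z)|\le1+d_k\xi(z)\le e^{d_k\xi(z)}\qquad(0\le z\le1).\tag{3.3}$$

Set
$$u_k=\frac{g_k}{\Lambda^2\|g_0\|\prod_{j<k}(\varrho+C\varepsilon_j)}.$$
By (3.2),
$$u_{k+1}\ \text{is a convex combination of }T_ku_k\text{ and a vector }n_k\text{ with }\|n_k\|\le\|u_k\|/C,\tag{3.4}$$
where the weight of $T_ku_k$ is $\varrho/(\varrho+C\varepsilon_k)$.

*The weights.* Let $\bar S=160\ln\Lambda$ and $S_0=0$. Let $S_{k+1}$ be the point of $[0,\bar S]$ nearest to $S_k-d_k$, so that $S_k-\kappa\le S_{k+1}\le S_k+1$. Define
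$$E_k=e^{S_k\xi(Z)},\qquad K_k=e^{S_k/\kappa}.$$
Then $1\le K_k\le\Lambda^{160}$, $K_{k-1}\le eK_k$ and $\|E_k^{-1}\|\le K_k$.

With $q=1.1$ and $v(z)=1+\kappa z$, divide $[0,1]$ into the blocks
$$I_j=\{z\in[0,1]:q^j\le v(z)<q^{j+1}\},\qquad 0\le j\le\log_q\Lambda .$$
Each block has length at most $0.2$. Since $\log_q49<40.84$, we have $(\sum_j49^{2j})^{1/2}\le\Lambda^{41}$. Let $P_j$ be the spectral projector of $Z$ for $I_j$.

We prove by induction on $k$ that, for all $j$,
$$\|P_jE_ku_k\|\le49^j,\tag{A$_k$}$$
$$\|P_jT_k^2u_k\|\le4K_k49^j.\tag{B$_k$}$$
Statement $({\rm A}_k)$ implies
$$\|P_ju_k\|\le K_k49^j,\qquad\|E_ku_k\|\le\Lambda^{41},\qquad\|u_k\|\le\Lambda^{201},\qquad\|n_k\|\le e^{-\bar S}.\tag{3.5}$$
The third of these bounds proves the theorem.

Clearly $({\rm A}_0)$ holds. Assume $({\rm A}_0),\dots,({\rm A}_k)$ and, if $k\ge1$, also $({\rm B}_{k-1})$. Write $\tau=\tau_k$.

*Step 1: proof of $({\rm B}_k)$.* Call $I_j$ *high* if $m_k(z)<-1$ for some $z\in I_j$. We claim that high blocks satisfy
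$$\|P_jT_k^lu_k\|\le e^{-1}K_k49^j\qquad(l=1,2).\tag{3.6}$$
On the other blocks $|m_k|\le2$, so (3.5) and (3.6) give $({\rm B}_k)$.

Let $z\in I_j$ with $m_k(z)<-1$. Then $d_k>0$, so $\tau<1/2$, and
$$v(z)-v(\tau)>\frac{\kappa(1+(\kappa-1)\tau)}{\Lambda}\ge\frac{v(\tau)}3.$$
The last inequality is affine in $\tau$ and holds at $\tau=0$ and $\tau=1/2$. Let $I_i$ be the block containing $\tau$. Since $q^3<4/3$, we get $r:=j-i\ge3$. Throughout $I_j$,
$$|m_k|\le2v/v(\tau)\le2q^{r+1}\le(3/2)^r.\tag{3.7}$$

If $k=0$, then (3.6) follows from $\|T_0^lu_0\|\le1$ and $j\ge3$. Let $k\ge1$. The upper bound in (3.1) says that
$$u_{k-1}^T\big(v(Z)-v(\tau)I\big)u_{k-1}\le0.$$
The function $v-v(\tau)$ is at least $0.21q^{i+1}$ on $I_j$. It is negative only on $I_0\cup\dots\cup I_i$, where it is at least $-q^{i+1}$. Therefore
$$0.21\|P_ju_{k-1}\|^2\le\sum_{h\le i}\|P_hu_{k-1}\|^2\le1.001\,K_{k-1}^249^{2i},$$
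and so $\|P_ju_{k-1}\|\le6K_k49^i$. By Cauchy–Schwarz and $({\rm B}_{k-1})$,
$$\|P_jT_{k-1}u_{k-1}\|^2\le\|P_ju_{k-1}\|\,\|P_jT_{k-1}^2u_{k-1}\|\le24e\,K_k^249^{i+j}\le\big(9\cdot7^{-r}K_k49^j\big)^2.$$
Also $\|n_{k-1}\|\le1\le7^{-r}49^j$. Hence (3.4) gives $\|P_ju_k\|\le9\cdot7^{-r}K_k49^j$. Combining this with (3.7) and $9(9/28)^3<e^{-1}$ proves (3.6).

*Step 2: proof of $({\rm A}_{k+1})$.* By (3.5), $\|E_{k+1}n_k\|\le1$. In view of (3.4), it suffices to prove
$$\|P_jE_{k+1}T_ku_k\|\le49^j.\tag{3.8}$$
This follows from $({\rm A}_k)$ whenever
$$|m_k(z)|\,e^{(S_{k+1}-S_k)\xi(z)}\le1\qquad\text{for all }z\in I_j.\tag{3.9}$$

*Case 1: $0\le S_k-d_k\le\bar S$.* Here (3.9) is exactly (3.3).

*Case 2: $S_k-d_k<0$.* Now $E_{k+1}=I$ and $0\le S_k<d_k\le\kappa$, so $K_k\le e$. For a high block, (3.8) follows from (3.6). On any other block $|m_k|\le1$, because $m_k(0)<1$. This gives (3.9) where $\xi\ge0$. Where $\xi<0$, the left side of (3.9) is at most $e^{(d_k-S_k)\xi}\le1$.

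*Case 3: $S_k-d_k>\bar S$.* Now $S_{k+1}=\bar S$ and $0\le\bar S-S_k<-d_k\le1$. It follows that $\tau>1/2$, $m_k>-1$, $k\ge1$ and $S_{k-1},S_k\ge\bar S-2$.

Suppose first that $m_k\le1$ on $I_j$. Then (3.9) is immediate where $\xi\le0$, and follows from (3.3) where $\xi>0$.

Otherwise some $z_0\in I_j$ satisfies $\tau-z_0>(1+(\kappa-1)\tau)/\Lambda>1/2$. Hence $z\le\tau-0.3$ on all of $I_j$. By the lower bound in (3.1), there is $l\in\{k-1,k\}$ with
$$u_l^TH(Z-\tau I)u_l\ge0.$$
Let $P$ be the spectral projector of $Z$ for $(\tau,1]$. Then $0.3a\|P_ju_l\|^2\le0.5b\|Pu_l\|^2$. Using (3.5) and $0<\xi(\tau)\le1$, we obtain
$$\|P_ju_l\|\le\sqrt{2\kappa}\,\Lambda^{41}e^{-S_l\xi(\tau)}\le\Lambda^{45}e^{-\bar S\xi(\tau)}.$$
If $l=k-1$, apply (3.4) with $\|T_{k-1}\|\le\Lambda$ and $\|n_{k-1}\|\le e^{-\bar S}$. For either value of $l$ this yields
$$\|P_ju_k\|\le\Lambda^{46}e^{-\bar S\xi(\tau)}.$$
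Since $\xi\le\xi(\tau)-0.3$ on $I_j$,
$$\|P_jE_{k+1}T_ku_k\|\le\Lambda^{47}e^{-0.3\bar S}=\Lambda^{-1}.$$
This proves (3.8) and completes the induction. ∎

## 4 The adaptive KGD method for general objectives

### 4.1 A safeguard and global convergence

**Assumption 4.1.** The function $f$ is continuously differentiable, and $\Omega=\{x:f(x)\le f(x_0)\}$ is compact.

**Algorithm 1.** Choose $x_0$, $\alpha_0>0$, $0<\eta<1/3$, an integer $M\ge0$ and $0<\theta\le1$. Write
$$F_k=\max_{0\le j\le\min(k,M)}f(x_{k-j}),\qquad\theta_k=\theta\min\{1,\|g_k\|^{1/2}\}.$$
For $k=0,1,\dots$, as long as $g_k\ne0$:

1. If $k\ge1$, let $\alpha_k$ be a trial value as in Definition 2.1(a).
2. (Safeguard.) If $k\ge1$ and $\alpha_k$ is undefined or lies outside $[\theta_k,1/\theta_k]$, replace it by any number in this interval.
3. While $f(x_k-\alpha_kg_k)>F_k-\eta\alpha_k\|g_k\|^2$, set $\alpha_k\leftarrow\mathcal K_0(x_k,\alpha_k)$.
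4. Set $x_{k+1}=x_k-\alpha_kg_k$.

Without Step 2, this is `KGDadp` of [13]. Since $F_k\ge f(x_k)$, a value rejected in Step 3 violates (2.3).

Theorem 4.1 of [13] asserts that all limit points of `KGDadp` are stationary. The argument of [8] invoked there needs a lower bound on the trial values. The next example shows that the assertion fails even when all steps are positive.

**Proposition 4.1.** *Let $f(u,v)=u+uv-0.33u^3+u^4+v^4$, whose level sets are compact. There is a nonempty open set of pairs $(x_0,\alpha_0)$ from which `KGDadp` with the step $\mathcal K_1^{\rm s}$, for any $M$ and $\eta$, takes only positive steps and converges to a non-stationary point.*

*Proof.* With $g=G(x)$, the short KGD step equals
$$\Psi(x,\alpha)=\frac{2\int_0^1(1-t)\,g^T\nabla^2f(x-t\alpha g)\,g\,dt}{\big\|\int_0^1\nabla^2f(x-t\alpha g)\,g\,dt\big\|^2}.$$
We have $G(0)=(1,0)^T$ and $\nabla^2f(0)G(0)=(0,1)^T$, so $\Psi$ is smooth near $(0,0)$. Direct expansion gives
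$$\phi(x):=\Psi(x,0)=0.02u+O(\|x\|^2),\qquad\Psi(0,\alpha)=0.66\alpha+O(\alpha^2).$$
Write $t=\phi(x)/\alpha$ and $\alpha_+=\Psi(x,\alpha)$. As $(x,\alpha)\to0$, uniformly for $t\in[0.2,0.3]$,
$$\frac{\alpha_+}\alpha=t+0.66+o(1),\qquad\frac{\phi(x_+)}{\alpha_+}=\frac{t-0.02}{t+0.66}+o(1).$$
The last fraction maps $[0.2,0.3]$ into $[0.209,0.292]$.

For small $\epsilon>0$ consider the open set
$$\mathcal U=\{(x,\alpha):\ \alpha>0,\ \|x\|+100\alpha<\epsilon,\ 0.2<\phi(x)/\alpha<0.3\}.$$
It contains the pair with $x=(12.5\alpha,0)^T$ when $\alpha$ is small. On $\mathcal U$ we have $0<\alpha_+\le0.97\alpha$ and $1/2\le\|g\|\le2$, and (2.3) holds for every $\eta<1/3$. Thus no backtracking occurs, and $(x_+,\alpha_+)\in\mathcal U$. The steps are summable, so $x_k$ converges to a point where $\|G\|\ge1/2$. ∎

**Theorem 4.1.** *Under Assumption 4.1, Algorithm 1 is well defined and its iterates stay in $\Omega$. Moreover $g_k\to0$ and $x_{k+1}-x_k\to0$. If $\Omega$ contains finitely many stationary points, then $\{x_k\}$ converges.*

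*Proof.* Step 3 terminates by (2.4), since (2.3) holds for small $\alpha$. The numbers $F_k$ do not increase, so $x_k\in\Omega$ and $F_k$ has a limit $F$.

For $k\ge1$, every value $\alpha$ tested in Step 3 satisfies
$$\alpha\|g_k\|\le\theta^{-1}\max\{\|g_k\|,\|g_k\|^{1/2}\}.\tag{4.1}$$
Hence all tested points lie in one closed ball containing $\Omega$. On this ball $G$ is uniformly continuous and $\|G\|\le\Gamma_0$ for some $\Gamma_0$.

Fix $\epsilon>0$ and suppose $\|g_k\|\ge\epsilon$. By uniform continuity, (2.3) holds for all tested values below some $\bar\alpha(\epsilon)>0$. For a rejected value, (2.2) gives $\mathcal K_0(x_k,\alpha)\ge\alpha(3+6\Gamma_0/\epsilon)^{-1/2}$. The initial value is at least $\theta\min\{1,\sqrt\epsilon\}$. So $\alpha_k$ is bounded below by a positive number independent of $k$.

Consequently, along any sequence of indices, $\alpha_k\|g_k\|^2\to0$ implies $g_k\to0$. By (4.1) it then also implies $x_{k+1}-x_k\to0$.

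The rest follows [8]. Suppose that $k_i\to\infty$ and $f(x_{k_i+1})\to F$. Then
$$\eta\alpha_{k_i}\|g_{k_i}\|^2\le F_{k_i}-f(x_{k_i+1})\to0.$$
Hence $g_{k_i}\to0$, $x_{k_i+1}-x_{k_i}\to0$ and $f(x_{k_i})\to F$. Let $l(i)\in[i-M,i]$ satisfy $f(x_{l(i)})=F_i$. Apply this implication successively to $k_i=l(i)-1,\dots,l(i)-M-1$. Every $k$ equals $l(k+M+1)-j$ for some $1\le j\le M+1$, so both limits follow.

Finally, the limit points form a connected set of stationary points, which proves the last assertion. ∎

### 4.2 Local convergence at the rate $\varrho$

Let $x^*$ be a stationary point, $B_r$ the closed ball of radius $r$ about $x^*$, and $X^*$ the set of all stationary points.

**Assumption 4.2.** There are a symmetric positive semidefinite matrix $H$ with nonzero eigenvalues in $[a,b]$, numbers $\rho>0$ and $0<\mu\le a$, and a nondecreasing function $\omega$ with $\omega(0+)=0$, such that for $0<r\le\rho$ and $x,x'\in B_r$,
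$$\|G(x)-G(x')-H(x-x')\|\le\omega(r)\|x-x'\|,\tag{4.2}$$
$$\|G(x)\|\ge\mu\,{\rm dist}(x,X^*).\tag{4.3}$$

For $f\in C^2$, (4.2) holds with $H=\nabla^2f(x^*)$. If $H$ is positive definite, (4.3) follows with $\mu=a/2$ and small $\rho$; this is the setting of [17]. The error bound (4.3) also holds near any local minimizer at which a $C^2$ function satisfies the Polyak–Łojasiewicz inequality [16].

The *Dini condition* is
$$\int_0^\rho\frac{\omega(t)}t\,dt<\infty.\tag{4.4}$$
It holds for every Hölder continuous Hessian, and in particular under the assumptions of [13].

Let $\Pi$ be the orthogonal projector onto $\ker H$, and let $\tilde H=H+a\Pi$. The spectrum of $\tilde H$ lies in $[a,b]$. From now on $\sigma$ and $\ell$ refer to $\tilde H$. Put
$$\delta(r)=2\omega(5\kappa r)/\mu.$$

**Lemma 4.1.** *Suppose that Assumption 4.2 holds, $5\kappa r\le\rho$ and $\delta=\delta(r)\le1/40$. Let $x\in B_r$ with $g\ne0$, and let $\alpha>0$. Assume $x_+\in B_{5\kappa r}$, which is automatic if $\alpha\le2/a$. Then:*

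- (i) *$\|G(x_+)-(I-\alpha\tilde H)g\|\le\delta a\alpha\|g\|$.*
- (ii) *The long steps in (2.1) equal $\ell(g)$, and the short steps equal $\sigma(g)$, up to factors in $[1-4\delta,1+4\delta]$.*
- (iii) *If $\alpha$ violates (2.3), then $\mathcal K_0(x,\alpha)\ge\sigma(g)$.*

*Proof.* By (4.2), $\|g\|\le2br$. This gives $x_+\in B_{5\kappa r}$ when $\alpha\le2/a$.

Let $z\in X^*$ be nearest to $x$, so that $z\in B_{2r}$. With $\omega=\omega(5\kappa r)$,
$$\|\Pi g\|=\|\Pi(G(x)-G(z)-H(x-z))\|\le\omega\|x-z\|\le\omega\|g\|/\mu.$$
Since $y+\alpha\tilde Hg=(y-Hs)+\alpha a\Pi g$, part (i) follows.

Let $\nu_i=g^T\tilde H^ig$, so that $a\nu_0\le\nu_1$ and $a\nu_1\le\nu_2$. Apply (i) with $t\alpha$ in place of $\alpha$, $0<t\le1$, and use $D=\int_0^1s^T(G(x+ts)-g)\,dt$. This gives
$$|s^Ty-\alpha^2\nu_1|,\ |2D-\alpha^2\nu_1|\le\delta a\alpha^2\nu_0\le\delta\alpha^2\nu_1,\qquad\big|\|y\|-\alpha\sqrt{\nu_2}\big|\le\delta\alpha\sqrt{\nu_2}.\tag{4.5}$$
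Part (ii) follows from these bounds.

If (2.3) fails, then $D>\frac23\alpha\nu_0$, so $\nu_0\le\alpha\nu_1$ by (4.5). Hence
$$12|2D-s^Ty|/\alpha\le24\delta a\alpha\nu_0\le24\delta\alpha^2\nu_2.$$
The denominator in (2.5) is positive, and is at most $(3(1+\delta)^2+24\delta)\alpha^2\nu_2\le4\alpha^2\nu_2$. Since $N\ge4\nu_0$, we get $\mathcal K_0^2\ge\nu_0/\nu_2\ge\sigma(g)^2$. ∎

**Theorem 4.2.** *Let Assumption 4.2 hold, put $Q=(1+b/\mu)^{400}$, and let $r>0$ satisfy*
$$Qr\le\rho,\qquad Q\,\omega(Qr)\le\mu.$$
*Then every KGD sequence with $x_0,x_1\in B_r$ is well defined, has its trial values in $[0.9/b,1.1/a]$, stays in $B_{Qr}$, and converges R-linearly to a stationary point.*

*Suppose the limit is $x^*$, which is always the case if $H$ is positive definite. Then*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\varrho.$$
*If moreover (4.4) holds, then for all $k\ge1$,*
$$\max\{\|g_k\|,\ a\|x_k-x^*\|\}\le Q\exp\Big(\frac Q{\varrho\mu}\int_0^{Qr}\frac{\omega(t)}t\,dt\Big)\,\varrho^{k-1}\|g_1\|.\tag{4.6}$$

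*Proof.* Put $R=5\Lambda^2Cr$ and $\gamma=\kappa/\Lambda=\varrho+1/\Lambda$. Since $1+b/\mu\ge\Lambda>2$, the hypotheses imply
$$10\kappa R\le Qr\le\rho,\qquad6\kappa C\delta(R)\le1/\Lambda.$$
In particular $\delta(R)\le1/40$. Set $\delta_0=\delta(R)$, and $\delta_j=\delta(\|x_j-x^*\|)$ for $j\ge1$.

We show by induction that $x_k\in B_R$, and that $0<\alpha_k\le1.1/a$ for $k\ge1$. Suppose $x_0,\dots,x_k\in B_R$ with $k\ge1$, and that the bound holds for $\alpha_1,\dots,\alpha_{k-1}$. By Lemma 4.1(ii), the trial value at $x_k$ lies in
$$[(1-4\delta_{k-1})\sigma(g_{k-1}),\ (1+4\delta_{k-1})\ell(g_{k-1})]\subset[0.9/b,\ 1.1/a].$$
By (2.4) and Lemma 4.1(iii), each replacement lowers the current value and leaves it at least $\sigma(g_k)$.

Hence there is $\hat\alpha_k$ satisfying (3.1) with $|\alpha_k-\hat\alpha_k|\le4\delta_{k-1}/a$. Lemma 4.1(i) then gives
$$\|g_{k+1}-(I-\hat\alpha_k\tilde H)g_k\|\le\varepsilon_k\|g_k\|,\qquad\varepsilon_k:=2\delta_k+4\kappa\delta_{k-1}\le6\kappa\delta(R).$$
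Theorem 3.1, applied to $g_1,\dots,g_{k+1}$, yields
$$\|g_j\|\le C\|g_1\|\prod_{i=1}^{j-1}(\varrho+C\varepsilon_i)\le C\gamma^{j-1}\|g_1\|\qquad(1\le j\le k+1).\tag{4.7}$$
As $\|g_1\|\le2br$, we have $\sum_{j=1}^k\alpha_j\|g_j\|\le4\kappa\Lambda Cr\le R-r$. Thus $x_{k+1}\in B_R$, which closes the induction.

The same estimate shows that $x_k$ converges to a stationary point $x_\infty\in B_R$, with $\|x_k-x_\infty\|\le R\gamma^{k-1}$. If $H$ is positive definite, (4.2) and $\omega(R)<a$ force $x_\infty=x^*$.

Now let $x_\infty=x^*$. Then $\varepsilon_k\to0$. The bound on the $\limsup$ follows from (4.7) and
$$a\|x_k-x^*\|\le2\sum_{j\ge k}\|g_j\|.\tag{4.8}$$
Since $\omega$ is nondecreasing and $1/\Lambda\le\ln(1/\gamma)\le\ln2$,
$$\sum_{k\ge1}\varepsilon_k\le6\kappa\sum_{k\ge0}\delta_k\le\frac{24\kappa}\mu\sum_{i\ge0}\omega(5\kappa R\gamma^i)\le\frac{24\kappa\Lambda}\mu\int_0^{10\kappa R}\frac{\omega(t)}t\,dt.\tag{4.9}$$
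Insert $\varrho+C\varepsilon_i\le\varrho\,e^{C\varepsilon_i/\varrho}$ into (4.7), and use (4.8), (4.9) and $24\kappa\Lambda C\le Q$. This gives (4.6). ∎

For an $L$-Lipschitz Hessian, the radius $r=\min\{\rho/Q,\ \mu/(LQ^2)\}$ is admissible, and the exponential factor in (4.6) is at most $e^{1/\varrho}$.

**Theorem 4.3.** *Let Assumption 4.1 hold, and let some limit point $x^*$ of Algorithm 1 satisfy Assumption 4.2. Then, for all $M$, $\eta$, $\theta$ and all choices of trial values, the whole sequence converges to $x^*$, the safeguard acts only finitely often, and*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\varrho.$$
*Under (4.4),*
$$\|x_k-x^*\|+\|g_k\|=O(\varrho^k),\qquad|f(x_k)-f(x^*)|=O(\varrho^{2k}).$$
*The same rates hold for the original `KGDadp` whenever it converges to $x^*$ with positive steps.*

*Proof.* Choose $r$ as in Theorem 4.2, and so small that $\|G\|^{1/2}\le\min\{0.9/b,\ a/1.1\}$ on $B_{Qr}$. By Theorem 4.1, two consecutive iterates lie in $B_r$.

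From then on, the induction in Theorem 4.2 keeps the iterates in $B_{Qr}$ and the trial values in $[0.9/b,1.1/a]\subset[\theta_k,1/\theta_k]$. The safeguard is therefore inactive, and the tail is a convergent KGD sequence. Its limit must be the limit point $x^*$.

The rates follow from Theorem 4.2 and $|f(x)-f(x^*)|=O(\|x-x^*\|^2)$. Theorem 4.2 also applies directly to a tail of `KGDadp`. ∎

For strongly convex functions no safeguard is needed, and the line-search parameters enter the iteration count only through an additive term.

**Corollary 4.1.** *Suppose $0\prec\underline\lambda I\preceq\nabla^2f\preceq\bar\lambda I$ on $\mathbb R^n$, and $\nabla^2f$ is $L$-Lipschitz. Let $x^*$ be the minimizer, $\bar\kappa=\bar\lambda/\underline\lambda$ and $\kappa=\max\{2,{\rm cond}(\nabla^2f(x^*))\}$. There is an absolute constant $c_0$ such that, for $0<\epsilon<1$, `KGDadp` satisfies $\|g_k\|\le\epsilon\|g_0\|$ whenever*
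$$k\ge\frac\kappa2\ln\frac1\epsilon+c_0\frac{(M+1)\bar\kappa}\eta\ln\Big(2\bar\kappa+\frac{L\|g_0\|}{\underline\lambda^2}\Big).$$

*Proof.* Both $2D$ and $s^Ty$ lie in $[\underline\lambda\|s\|^2,\bar\lambda\|s\|^2]$ and in $[\|y\|^2/\bar\lambda,\|y\|^2/\underline\lambda]$. So the trial values lie in $[1/\bar\lambda,1/\underline\lambda]$.

A rejected $\alpha$ has $t=\bar\lambda\alpha>4/3$, and the bracket in (2.2) is at most $3\max\{1,t-1\}$. Hence $\mathcal K_0\ge3/(4\bar\lambda)$. For $k\ge1$ it follows that
$$f(x_{k+1})-f(x^*)\le\frac{\|g_k\|^2}{2\underline\lambda}+\frac{\bar\lambda}2\alpha_k^2\|g_k\|^2\le2\bar\kappa\alpha_k\|g_k\|^2.$$
By Step 3, $F_k-f(x^*)$ is therefore divided by at least $1+\eta/(2\bar\kappa)$ every $M+1$ iterations.

Assumption 4.2 holds with $a=\lambda_{\min}(\nabla^2f(x^*))$, $b=\kappa a$, $\mu=\underline\lambda$, $\omega(r)=Lr$ and any $\rho$. Here $Q\le(1+2\bar\kappa)^{400}$ and $\varrho\ge1/3$. Take $r=\underline\lambda/(LQ^2)$; if $L=0$, any $r$ will do. Two consecutive iterates lie in $B_r$ after a number of iterations of the order of the second term in the stated bound.

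Since $\|G\|\le\sqrt{\bar\kappa}\,\|g_0\|$ on $\Omega$, (4.6) bounds the gradient $j$ iterations later by $e^3Q\sqrt{\bar\kappa}\,\varrho^j\|g_0\|$. The claim follows from $\ln(1/\varrho)\ge2/\kappa$. ∎

## 5 Sharpness of the rate

For quadratics, an orbit of rate $\varrho$ is known [11,17]. Near that orbit the BB iteration obeys an expanding linear recurrence in logarithmic variables [5]. We combine this recurrence with a Lyapunov–Perron type fixed-point argument to find a slow orbit for an arbitrary objective.

**Theorem 5.1.** *Let Assumption 4.2 hold with $H$ positive definite and with extreme eigenvalues $a<b$. Fix one of the four rules (2.1). Every neighborhood of $x^*$ contains a point $x_0$ such that, for a suitable $\alpha_0>0$, the iteration without backtracking converges to $x^*$ and*
$$\|g_{k+1}\|/\|g_k\|\to\varrho.$$
*Under (4.4), $\varrho^{-k}\|g_k\|$ has a finite positive limit. The same sequence is generated by Algorithm 1 and by `KGDadp` for all values of their parameters.*

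*Proof.* Let $w_k=g_k$ for a long rule and $w_k=H^{1/2}g_k$ for a short rule. Let $U_k$, $V_k$, $W_k$ be the norms of the projections of $w_k$ onto the eigenspace of $a$, the eigenspace of $b$, and the remaining eigenspaces. Define
$$\chi_k=\ln\frac{V_k}{U_k},\qquad\pi_k=\frac12\ln\frac{1-a\alpha_k}{b\alpha_k-1},\qquad\zeta_k=(\chi_k,\pi_k)^T,\qquad\psi_k=\frac{W_k}{U_k}.$$
With $\delta_k=\delta(\|x_k-x^*\|)$, Lemma 4.1 gives
$$w_{k+1}=(I-\alpha_kH)w_k+O(\delta_k\|w_k\|),\qquad\alpha_{k+1}^{-1}=\frac{w_k^THw_k}{\|w_k\|^2}+O(\delta_k).$$
If $\psi_k=\delta_k=0$, these relations read
$$\zeta_{k+1}=A\zeta_k,\qquad A=\begin{pmatrix}1&-2\\1&0\end{pmatrix}.$$
In the norm $|(\chi,\pi)|=(\chi^2-\chi\pi+2\pi^2)^{1/2}$ we have $|A\zeta|=\sqrt2\,|\zeta|$.

The value $\pi_k=0$ corresponds to $\alpha_k=2/(a+b)$. For this step, $|1-\alpha_k\lambda|$ equals $\varrho$ at $\lambda=a,b$ and is smaller at every other eigenvalue. Hence there are $\epsilon_0>0$, $\vartheta<1$ and $c_1$ with the following property. Whenever $|\zeta_k|,\psi_k,\delta_k\le\epsilon_0$, the vector $\zeta_{k+1}$ is defined and
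$$|\zeta_{k+1}-A\zeta_k|\le c_1(\psi_k+\delta_k),\qquad\psi_{k+1}\le\vartheta\psi_k+c_1\delta_k,\qquad\Big|\ln\frac{U_{k+1}}{\varrho U_k}\Big|\le c_1(|\zeta_k|+\delta_k).\tag{5.1}$$
When $\zeta_k=0$ and $\psi_k=0$, we have $\alpha_kg_k^THg_k\le\|g_k\|^2$ for either type of rule. By (4.5), after decreasing $\epsilon_0$, all the steps just considered satisfy (2.3) for every $\eta<1/3$.

By (4.2) and the contraction principle, $G$ has a Lipschitz inverse near $G(x^*)=0$. Let $z_a,z_b$ be unit eigenvectors for $a,b$, and let $t>0$ be small. For $\zeta=(\chi,\pi)$ in the disc $\mathbb D=\{|\zeta|\le\epsilon_0\}$, choose $x_0$ and $\alpha_0$ so that
$$w_0=t(z_a+e^\chi z_b),\qquad\pi_0=\pi.$$
By Theorem 4.2, all the resulting sequences converge to $x^*$ and stay in $B_{O(t)}$. Thus $\sup_k\delta_k\to0$ as $t\to0$, uniformly in $\zeta$.

Let $\mathbb D_k$ be the set of $\zeta$ for which $\zeta_0,\dots,\zeta_k\in\mathbb D$. Since $\psi_0=0$, induction with (5.1) shows the following for all sufficiently small $t$ and all $k$:

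- $\mathbb D_k$ is closed;
- $\psi_k\le c_1\sup_j\delta_j/(1-\vartheta)\le\epsilon_0$ on $\mathbb D_k$;
- $\beta_k:=\zeta_{k+1}-A\zeta_k$ is continuous on $\mathbb D_k$, with $|\beta_k|\le0.4\epsilon_0$.

Extend each $\beta_k$ continuously to $\mathbb D$ with the same bound, by Tietze's theorem and radial projection. Since $0.4/(\sqrt2-1)<1$, the continuous map
$$\zeta\mapsto-\sum_{k\ge0}A^{-k-1}\beta_k(\zeta)$$
sends $\mathbb D$ into itself. By Brouwer's theorem it has a fixed point $\zeta$. For this point,
$$\zeta_k=-\sum_{i\ge0}A^{-i-1}\beta_{k+i}(\zeta)\in\mathbb D\qquad\text{for all }k.\tag{5.2}$$
Indeed, if (5.2) holds up to $k$, then $\zeta\in\mathbb D_k$, and $\zeta_{k+1}=A\zeta_k+\beta_k(\zeta)$ gives it for $k+1$.

Thus (5.1) and (2.3) hold at every step. For small $t$ the safeguard is inactive, as in Theorem 4.3. Since $\delta_k\to0$, (5.1) and (5.2) give in turn $\psi_k\to0$, $\zeta_k\to0$ and $U_{k+1}/U_k\to\varrho$. Also $\|g_k\|/U_k$ tends to a positive constant.

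Under (4.4), $\sum\delta_k<\infty$ by (4.9). Then $\sum\psi_k$ and $\sum|\zeta_k|$ are finite, and the last inequality in (5.1) shows that $\ln(\varrho^{-k}U_k)$ converges. ∎

**Proposition 5.1.** *Let $0<a<b$, and let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\int_0^1\omega(t)\,dt/t=\infty$. There is a strongly convex $C^2$ function on $\mathbb R^2$ that satisfies Assumption 4.2 with this $\omega$, and for which each rule in (2.1) has a convergent sequence with $\varrho^{-k}\|x_k-x^*\|\to\infty$.*

*Proof.* Choose $t_0>0$ with $\omega(t_0)\le a/2$. Let $f(u,v)=h(u)+bv^2/2$, where
$$h(0)=h'(0)=0,\qquad h''(u)=a-\omega(\min\{|u|,t_0\}).$$
Take the sequence $x_k=(u_k,v_k)$ from Theorem 5.1, and put $\omega_k=\omega(|u_k|)$. Here $\psi_k=0$, $\|x_k\|=O(|u_k|)$ and $|u_{k+1}/u_k|\to\varrho$.

By (5.1), (5.2) and concavity of $\omega$,
$$|\zeta_k|=O\big(\sup_{j\ge k}\delta_j\big)=O(\omega_k).$$
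Hence $\Delta_k:=\alpha_k-2/(a+b)=O(\omega_k)$. For large $k$,
$$\frac{|u_{k+1}|}{|u_k|}=\varrho-a\Delta_k+\alpha_k\bar\omega_k,\qquad\frac{|v_{k+1}|}{|v_k|}=\varrho+b\Delta_k,$$
where $\bar\omega_k=\int_0^1\omega(t|u_k|)\,dt\in[\omega_k/2,\omega_k]$. Since $b\alpha_k>1$, for large $k$ we obtain
$$b\ln\frac{|u_{k+1}|}{\varrho|u_k|}+a\ln\frac{|v_{k+1}|}{\varrho|v_k|}=\frac{b\alpha_k\bar\omega_k}\varrho+O(\omega_k^2)\ge\frac{\omega_k}4.$$
The divergence of the integral and $|u_{k+1}/u_k|\to\varrho$ imply $\sum\omega_k=\infty$. Therefore
$$\varrho^{-k}\|x_k\|\ge\varrho^{-k}\big(|u_k|^b|v_k|^a\big)^{1/(a+b)}\to\infty.$$
∎

## 6 Concluding remarks

The worst-case rate of the KGD and BB step-sizes near a nondegenerate minimizer is exactly $(\kappa-1)/(\kappa+1)$. Nonquadratic terms, switching between rules and Kahan's backtracking do not change it, and the upper bound extends to non-isolated minimizers under an error bound. The reason is that Theorem 3.1 depends linearly on the relative errors, so no comparison with an exact quadratic orbit is needed.

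The exponents $361$ and $400$ were not optimized. They establish polynomial dependence on the conditioning and are not meant as practical estimates. Our bounds count outer iterations and concern the worst case; they do not explain the faster convergence usually observed in computations.
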